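\documentclass{amsart}

\usepackage{amssymb, hyperref}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\act}[2]{[\![#1;#2,#2,#2]\!]}
\DeclareMathOperator{\tr}{trace}

\title{Identifying Paths from Triangular Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pfeffer, Seigal and Sturmfels proved that a piecewise linear path with $m$ linearly independent steps is determined, among all paths with at most $m$ steps, by its third order signature tensor. We give a short proof. Contracting the middle index of the tensor yields a matrix of linear forms. Its determinant splits into linear factors, and these factors are the steps of the path, up to scale. The same matrix leads to an elementary proof of their identifiability theorem for generic dictionaries.
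\end{abstract}

\maketitle

\section{Introduction}

A tensor of order three can be read as a matrix whose entries are linear forms. Uniqueness questions about the tensor sometimes become easy when the determinant of that matrix factors. This article shows that the recovery of a piecewise linear path from its signature is such a question.

The signature is a sequence of tensors of iterated integrals, which goes back to Chen~\cite{C}. Am\'endola, Friz and Sturmfels~\cite{AFS} studied it with algebraic geometry, and asked when a single tensor in the sequence identifies a path within a given family. Pfeffer, Seigal and Sturmfels~\cite{PSS} phrased this in terms of the congruence action on a {\em core tensor}. Their main theorem says that the core tensor of piecewise linear paths has trivial stabilizer, and hence that paths with linearly independent steps are identifiable from the third signature \cite[Theorem 6.2 and Corollary 6.3]{PSS}. They obtain the same conclusion for generic core tensors \cite[Theorem 5.2 and Corollary 5.3]{PSS}.

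We know of two earlier proofs of the main theorem. The one in \cite{PSS} expands the cubic equations of the stabilizer in coordinates. With help from the first and second signatures, it isolates one column and one row of the unknown matrix, and it proceeds by induction. A separate theorem, based on minimal tensor decompositions, then passes from square to rectangular matrices. Schmitz \cite[Theorem 2.4]{S} adapts this coordinate argument to prove a refinement for real square matrices, on which he builds an efficient recovery algorithm. The proof below takes one determinant and compares one family of coefficients. It needs no induction, no lower order signatures and no reduction to square matrices.

The technique has classical precedents. Linear combinations of slices underlie Jennrich's uniqueness theorem for tensor decompositions~\cite{H}, and a sum of cubes of independent linear forms can be decomposed by factoring its Hessian determinant; see Kayal~\cite{K}. In those settings the slices are diagonal. Our observation is that triangular slices serve equally well, and that the middle index is the one to contract. The triangular shape of the core tensor is already used in \cite{PSS, S}, and the proof of \cite[Lemma 6.1]{PSS} contracts the middle index with one particular vector. Here that vector is replaced by a vector of unknowns.

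In Section~\ref{sec2} we fix notation and compute the slices. Section~\ref{sec3} proves the main theorem, using nothing beyond linear algebra and unique factorization of polynomials. Section~\ref{sec4} treats generic dictionaries. There, a trace computation replaces the Gr\"obner bases and Popov's classification of generic stabilizers that are used in \cite{PSS}.

\section{Core Tensors and their Slices}
\label{sec2}

Let $\KK$ be $\RR$ or $\CC$. For a tensor $C = (c_{ijk}) \in \KK^{m \times m \times m}$ and a matrix $X \in \KK^{d \times m}$ with columns $x_1,\ldots,x_m$, we write
\begin{equation}
\label{eq:action}
\act{C}{X} \,\,=\,\, \sum_{i,j,k=1}^m c_{ijk} \; x_i \otimes x_j \otimes x_k .
\end{equation}
For invertible $X$ this is the {\em congruence action} of ${\rm GL}(m,\KK)$. The stabilizer of $C$ is called {\em trivial} if it consists only of the matrices $\eta I$ with $\eta^3 = 1$.

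A {\em dictionary} is a piecewise smooth path $\psi : [0,1] \to \RR^m$. Its $k$th signature is
$$ \sigma^{(k)}(\psi) \,\,=\,\, \int_{0 < t_1 < \cdots < t_k < 1} {\rm d}\psi(t_1) \otimes \cdots \otimes {\rm d}\psi(t_k), $$
and its {\em core tensor} is $C = \sigma^{(3)}(\psi)$. By linearity, \eqref{eq:action} is the third signature of the path $X\psi$.

The {\em axis dictionary} is the path with successive steps $e_1, \ldots, e_m$. Its image under $X$ is the piecewise linear path with steps $x_1,\ldots,x_m$. The entry $c_{ijk}$ of its core tensor $C_{\rm axis}$ is the volume of the region $t_1 < t_2 < t_3$ in the cube $[i{-}1,i] \times [j{-}1,j] \times [k{-}1,k]$. Thus
\begin{equation}
\label{eq:support}
c_{ijk} \neq 0 \quad \Longleftrightarrow \quad i \leq j \leq k .
\end{equation}
A non-zero entry equals $\frac16$, $\frac12$ or $1$, according to whether it has one, two or three distinct indices.

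For any tensor $C$ and vector $u$, the {\em slice} $C(u)$ is the matrix with entries $C(u)_{ik} = \sum_j c_{ijk} u_j$. The slice of $x_i \otimes x_j \otimes x_k$ is $(x_j\T u)\, x_i x_k\T$. Therefore the tensor $S = \act{C}{X}$ has slices
\begin{equation}
\label{eq:slice}
S(u) \,\,=\,\, X \, C(X\T u) \, X\T .
\end{equation}

\begin{lemma}
\label{lem:triangular}
The matrix $C_{\rm axis}(u)$ is upper triangular, with diagonal entries $\frac16 u_1, \ldots, \frac16 u_m$.
\end{lemma}

\begin{proof}
By \eqref{eq:support}, only the indices $j$ with $i \leq j \leq k$ contribute to the entry $(i,k)$. There are none if $i > k$. If $i = k$ then $j = i$ is the only one.
\end{proof}

\section{Identifiability for Piecewise Linear Paths}
\label{sec3}

We now prove the main theorem of \cite{PSS}, directly for rectangular matrices. No assumption is made on the matrix $Y$. In particular it may have zero columns, so that paths with fewer than $m$ steps are included.

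\begin{theorem}
\label{thm:main}
Let $C = C_{\rm axis}$ and $X, Y \in \KK^{d \times m}$, where $X$ has rank $m$. If $\act{C}{X} = \act{C}{Y}$ then $Y = \eta X$ for some $\eta \in \KK$ with $\eta^3 = 1$.
\end{theorem}

\begin{proof}
Let $u = (u_1,\ldots,u_d)\T$ be a vector of unknowns, and let $W$ be a left inverse of $X$. We take the slice \eqref{eq:slice} of both tensors, and multiply by $W$ on the left and by $W\T$ on the right:
$$ C(X\T u) \,\,=\,\, (WY) \, C(Y\T u) \, (WY)\T . $$
By Lemma~\ref{lem:triangular}, taking determinants gives
\begin{equation}
\label{eq:det}
\prod_{i=1}^m (x_i\T u) \,\,=\,\, \det(WY)^2 \cdot \prod_{i=1}^m (y_i\T u) .
\end{equation}
The left hand side is a non-zero polynomial. By unique factorization in $\KK[u_1,\ldots,u_d]$, there are a permutation $\pi$ and non-zero scalars $\lambda_i$ such that $y_i = \lambda_i x_{\pi(i)}$ for all $i$.

The $m^3$ tensors $x_i \otimes x_j \otimes x_k$ are linearly independent, because $X$ has rank $m$. Comparing the coefficients of $x_{\pi(i)} \otimes x_{\pi(i)} \otimes x_{\pi(j)}$ in $\act{C}{X} = \act{C}{Y}$, we find
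$$ c_{\pi(i) \pi(i) \pi(j)} \,\,=\,\, \lambda_i^2 \lambda_j \, c_{iij} . $$
By \eqref{eq:support}, this shows that $i \leq j$ implies $\pi(i) \leq \pi(j)$. Hence $\pi$ is the identity. Setting $i = 1$ now gives $\lambda_1^2 \lambda_j = 1$ for all $j$. So all the $\lambda_j$ are equal to the same third root of unity.
\end{proof}

The special cases $X = I$ and $\KK = \RR$ are Theorem 6.2 and Corollary 6.3 in \cite{PSS}.

\begin{corollary}
The tensor $C_{\rm axis}$ has trivial stabilizer in ${\rm GL}(m,\KK)$. A piecewise linear path in $\RR^d$ with $m$ linearly independent steps is determined by its third signature, up to translation and parametrization, among all piecewise linear paths with at most $m$ steps.
\end{corollary}

The proof also tells us how to find the path.

\begin{example}[$m=d=2$] \rm
Suppose that we are given the signature tensor $S$ with
$$ 6\, S(u) \,\,=\,\, \begin{bmatrix} 8u_1 + 4u_2 & -5u_1 + 2u_2 \\ 13 u_1 + 11 u_2 & -7u_1 + u_2 \end{bmatrix}. $$
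The determinant of this matrix is $9(u_1 + 2u_2)(u_1 - u_2)$. The two steps are therefore parallel to $v = (1,2)\T$ and $w = (1,-1)\T$. In this basis the tensor reads
$$ 6\,S \,\,=\,\, v^{\otimes 3} \,+\, 3\, v \otimes v \otimes w \,+\, 3\, v \otimes w \otimes w \,+\, w^{\otimes 3}. $$
The two outer terms show that the steps equal $v$ and $w$. The other two show that $v$ comes first.
\end{example}

Only the positions of the non-zero entries of $C_{\rm axis}$ mattered above. The argument therefore applies to the following tensors, which include all higher signatures of the axis dictionary.

\begin{proposition}
Let $k \geq 3$, and let $C$ be a tensor of format $m \times \cdots \times m$ and order $k$, over any field. Suppose that $c_{i_1 \cdots i_k} \neq 0$ if and only if $i_1 \leq \cdots \leq i_k$. If $X$ and $Y$ are $d \times m$ matrices with $[\![C;X,\ldots,X]\!] = [\![C;Y,\ldots,Y]\!]$, and $X$ has rank $m$, then $Y = \eta X$ with $\eta^k = 1$.
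\end{proposition}

\begin{proof}
Define $C(u)$ by contracting each of the $k-2$ inner indices with $u$. Then \eqref{eq:slice} still holds, and $C(u)$ is upper triangular with diagonal entries $c_{i \cdots i}\, u_i^{k-2}$. We obtain \eqref{eq:det} with every linear form raised to the power $k-2 \geq 1$, so again $y_i = \lambda_i x_{\pi(i)}$ with $\lambda_i \neq 0$. Comparing coefficients gives $c_{\pi(i) \cdots \pi(i) \pi(j)} = \lambda_i^{k-1} \lambda_j \, c_{i \cdots i j}$. As before, $\pi$ is the identity, and $\lambda_1^{k-1} \lambda_j = 1$ for all $j$.
\end{proof}

\section{Generic Dictionaries are Identifiable}
\label{sec4}

The result for generic dictionaries is not a formal consequence of Theorem~\ref{thm:main}, because having trivial stabilizer need not be an open condition. For instance, the binary cubic $x^2y$ has trivial stabilizer in ${\rm SL}(2,\CC)$, while that of a generic binary cubic has order three. We shall instead attach a basis of $\CC^m$ to a dictionary in an equivariant way. This is the standard device of a moving frame~\cite{FO}, or of linearly independent covariants~\cite{D}. Being a basis is an open condition, and Lemma~\ref{lem:triangular} lets us test it on the axis dictionary.

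We work over $\CC$ and recall the set-up from \cite[Section 4]{AFS}. The first three signatures of a path form a triple $(P,M,C)$, consisting of a vector, a matrix and a tensor, which satisfies the {\em shuffle relations}
\begin{equation}
\label{eq:shuffle}
P_i P_j \,=\, M_{ij} + M_{ji} \qquad {\rm and} \qquad P_i M_{jk} \,=\, c_{ijk} + c_{jik} + c_{jki} .
\end{equation}
The variety $\mathcal{G}$ of all complex solutions to \eqref{eq:shuffle} is irreducible: it is the image, under the truncated exponential, of the vector space of Lie polynomials of degree at most three. The {\em universal variety} $\mathcal{U}_{m,3}$ is the Zariski closure of the image of $\mathcal{G}$ under $(P,M,C) \mapsto C$. A {\em generic dictionary} is one whose core tensor is a generic point of $\mathcal{U}_{m,3}$.

For a triple in $\mathcal{G}$, we define $m \times m$ matrices $B$, $A$ and $F$ by
$$ u\T B \, v \,=\, \tr \bigl( C(u) M^{-1} C(v) M^{-1} \bigr), \qquad A \,=\, M B^{-1}, \qquad F \,=\, \bigl[\, P \,\,\, AP \,\,\, \cdots \,\,\, A^{m-1} P \,\bigr] . $$
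The triple is {\em regular} if $M$, $B$ and $F$ are invertible. In that case we call $F$ its {\em frame}. The regular triples form a Zariski open subset of $\mathcal{G}$.

\begin{lemma}
\label{lem:regular}
The triple of the axis dictionary is regular.
\end{lemma}

\begin{proof}
Here $P = (1,\ldots,1)\T$ and $M = \frac12 I + N$, where $N$ has ones above the diagonal and zeros elsewhere. By Lemma~\ref{lem:triangular}, the matrix $C(u) M^{-1}$ is upper triangular with diagonal entries $\frac13 u_i$. Hence $B = \frac19 I$ and $A = \frac92 I + 9N$. The columns of $F$ thus span the same space as $P, NP, \ldots, N^{m-1}P$. These vectors form a basis, since the last non-zero coordinate of $N^r P$ is in position $m-r$.
\end{proof}

\begin{lemma}
\label{lem:frame}
Let $(P,M,C)$ be regular with frame $F$, and let $Z \in {\rm GL}(m,\CC)$. Then the triple $(ZP,\, ZMZ\T,\, \act{C}{Z})$ is regular with frame $ZF$.
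\end{lemma}

\begin{proof}
By \eqref{eq:slice}, passing to the new triple replaces $C(u) M^{-1}$ by $Z \, C(Z\T u) M^{-1} Z^{-1}$. Conjugation preserves traces, so $B$ becomes $Z B Z\T$. Hence $A$ becomes $Z A Z^{-1}$, and $A^r P$ becomes $Z A^r P$.
\end{proof}

The following statement contains Theorem 5.2 and Corollary 5.3 in \cite{PSS}.

\begin{theorem}
\label{thm:generic}
Let $C$ be a generic point of $\,\mathcal{U}_{m,3}$ and $X, Y \in \KK^{d \times m}$, where $X$ has rank $m$. If $\act{C}{X} = \act{C}{Y}$ then $Y = \eta X$ for some $\eta \in \KK$ with $\eta^3 = 1$. In particular, $C$ has trivial stabilizer in ${\rm GL}(m,\KK)$.
\end{theorem}

\begin{proof}
It suffices to treat $\KK = \CC$. By Lemma~\ref{lem:regular}, the regular triples are dense in $\mathcal{G}$. By Chevalley's theorem, their image in $\mathcal{U}_{m,3}$ contains a dense open set. We may thus assume that $C$ belongs to a regular triple $(P,M,C)$. Note that $P \neq 0$.

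Suppose that $Y\T u = 0$. Since $X$ has a left inverse, \eqref{eq:slice} gives $C(X\T u) = 0$. Then $B X\T u = 0$, and so $X\T u = 0$. This shows that the column space of $Y$ contains that of $X$. As $X$ has rank $m$, we get $Y = XZ$ with $Z$ invertible. Applying a left inverse of $X$ on all three sides of the tensor equation, we see that $Z$ stabilizes $C$.

The relations \eqref{eq:shuffle} imply $(P\T u)^3 = 6 \sum c_{ijk} u_i u_j u_k$. The right hand side is unchanged by $u \mapsto Z\T u$, so $ZP = \eta P$ with $\eta^3 = 1$. The matrix $Z_0 = \eta^{-1} Z$ fixes both $P$ and $C$. By \eqref{eq:shuffle}, the tensor $P \otimes M$ is a sum of three copies of $C$ with permuted indices. Hence $Z_0$ fixes $P \otimes M$, and therefore $Z_0 M Z_0\T = M$. Now Lemma~\ref{lem:frame} gives $Z_0 F = F$. We conclude that $Z_0 = I$ and $Y = \eta X$.
\end{proof}

Lemma~\ref{lem:frame} also solves the recovery problem for invertible $X$ in closed form. Let $\psi$ be a dictionary whose triple is regular, such as the axis dictionary, and let $F$ be its frame. If $F'$ is the frame computed from the first three signatures of the path $X\psi$, then $X = F' F^{-1}$.

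\end{document}
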